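# Worst-Case Rates for Optimally Weighted Predictors in Synthetic Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synthetic control matches the treated unit on $k$ predictors, weighted by a diagonal matrix $V$. Vives-i-Bastida (2022) states that, with few useful predictors, a sparse $V$ improves the mean squared error of the match from order $k^{-1/2}$ to order $1/k$, up to logarithms. We determine how much any choice of $V$ can achieve, even one made with knowledge of the true donor weights. The treated unit's predictors are a convex combination of those of $J$ donors plus independent, symmetric, sub-Gaussian noise. We take the worst case over noise of scale at most a fixed $\sigma\le1$ and over donors whose predictors have bounded $q$th moments. When the match is not unique, $V$ is judged by its worst solution.

For $J$ between $3k$ and a fixed power of $k$, the best diagonal $V$ has error of exact order $(\log k/k)^{q/(q+2)}$ when $2\le q<\infty$, and $(\log k)^2/k$ when the predictors are bounded. The earlier paper assumes $q=2$, where no diagonal $V$ improves on the rate of equal weights. For $V$ with $s<k$ nonzero entries we find the rate up to logarithms. It is never better than $1/s$.

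**keywords**: synthetic controls, predictor weights, lower bounds, convex aggregation, variable selection.

## 1 Introduction

Synthetic controls estimate the effect of an intervention by comparing a treated unit with a weighted average of untreated donors (Abadie and Gardeazabal (2003), Abadie, Diamond and Hainmueller (2010)). The donor weights are chosen to reproduce a list of pre-treatment characteristics, called predictors. A diagonal matrix $V$ sets the importance of each predictor, and it is usually tuned on pre-treatment outcomes (Abadie, Diamond and Hainmueller (2015)).

How much can this tuning gain? Vives-i-Bastida (2022) studies the question in a model where the treated unit's $k$ predictors are a convex combination of those of the $J$ donors, plus noise of scale $\sigma$. Equal predictor weights give a mean squared error of order at most $\sigma\sqrt{\log J/k}$. His Theorem 2 states that a penalized procedure that keeps $k_1$ useful predictors achieves

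$$
\frac{\sigma\sqrt{k_1\log J}}{k}. \tag{1}
$$

Existing lower bounds cannot tell whether such a gain is possible. The minimax rates for convex aggregation (Tsybakov (2003), Rigollet and Tsybakov (2011)) concern estimators that see only the predictors. Here $V$ is chosen from a long series of outcomes, which may reveal the true donor weights exactly. The remaining restriction is geometric: the estimate must solve the matching problem for some $V$.

That geometry has been studied for computational purposes. Becker and Klößner (2018) identify donors that no $V$ can select, and Malo et al. (2023) analyze the bi-level program. The closest work is Abadie and Shang (2026), who characterize the synthetic controls attainable with diagonal and with positive definite $V$ and optimize over them exactly. We ask how close the attainable set comes to the truth.

In this paper we find the worst-case distance up to constants. It depends on how unevenly a donor's size can be spread over the predictors, which we measure by a $q$th moment. Table 1 summarizes the results.

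**Table 1: Worst-case mean squared error of the best $V$.**

| Class of $V$ | $q=2$ | $2<q<\infty$ | $q=\infty$ |
|---|---|---|---|
| Diagonal (exact order) | $(\log k/k)^{1/2}$ | $(\log k/k)^{q/(q+2)}$ | $(\log k)^2/k$ |
| Diagonal, $s<k$ nonzero entries (up to logarithms) | $1$ | $\min\{1,(k^{1/q}/s)^{(q-2)/(q-1)}\}$ | $1/s$ |
| Positive definite (upper bound, i.i.d. Gaussian noise) | $\log k/k$ | $\log k/k$ | $\log k/k$ |

*Notes*: The noise is independent, symmetric and sub-Gaussian with scale at most a fixed $\sigma\le1$. We take $k$ large and $3k\le J\le k^C$ for a fixed $C$. Each $V$ is judged by the worst solution of its matching problem. The lower bound in the second row uses noise much smaller than $\sigma$.

Under the assumption of Vives-i-Bastida (2022), which is $q=2$, the standard rate cannot be improved by any diagonal $V$. For every $q>2$ it can be improved by a power of $k$. The best rates are obtained by keeping every predictor and adjusting its weight.

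The proofs borrow several tools. Theorem 1 uses Maurey's sampling argument (Pisier (1981)) and a polytope with few vertices in the spirit of Figiel and Johnson (1980). For bounded predictors we describe points of the donor hull by exponential-weights updates. This idea appears in Zhang (2002), and Burstein, Iosevich and Krause (2026) use entropic descent to remove a logarithm from restricted isometry bounds. Our Lemma 2 applies that method to a one-sided problem. Lemma 3 is an explicit version of an inclusion known for random sign polytopes (Giannopoulos and Hartzoulaki (2002)).

Section 2 sets up the problem and Section 3 states the rates. Section 4 relates them to the linear factor model and to (1), and Section 5 concludes. Proofs are in the appendix.

## 2 Synthetic Controls with Optimal Predictor Weights

Unit 1 is treated and units $2,\dots,J+1$ are donors, with $J\ge2$. Unit $j$ has predictors $Z_j\in\mathbb R^k$, and $Z_0$ is the $k\times J$ matrix of donor predictors. Let $\Delta$ be the simplex in $\mathbb R^J$. For a nonzero $V=\mathrm{diag}(v_1,\dots,v_k)$ with $v_i\ge0$, the lower level problem is

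$$
\psi(V)=\operatorname*{argmin}_{w\in\Delta}\ (Z_1-Z_0w)'V(Z_1-Z_0w).
$$

The standard upper level problem chooses $V$ to minimize a validation loss. The sparse synthetic control adds an $\ell_1$ penalty on $V$. We allow any rule for choosing $V$.

**Assumption 1 (Predictor noise).** $Z_0$ is fixed and $Z_1=Z_0w^*+u$ for some $w^*\in\Delta$. The $u_i$ are independent, symmetric and almost surely nonzero. For some $0<\sigma\le1$, they satisfy $\mathbb Ee^{tu_i}\le e^{\sigma^2t^2/2}$ for all $t$.

**Assumption 2 (Predictor moments).** For a given $q\in[2,\infty]$, every donor satisfies $\|Z_j\|_q\le k^{1/q}$.

For $q=2$, Assumption 2 is the bound $\|Z_j\|\le\sqrt k$ of Vives-i-Bastida (2022). For $q=\infty$ it says that all entries lie in $[-1,1]$. We measure error by

$$
\ell(w)=\frac1k\|Z_0(w-w^*)\|^2,\qquad \mathrm{MSE}(V)=\max_{w\in\psi(V)}\ell(w).
$$

The proof of (1) also works with $Z_0(w-w^*)$. Its statement uses the residual $Z_1-Z_0w$, which contains the noise itself. With $N(0,\sigma^2)$ noise, the expected mean square of that residual is at least $\sigma^2(1-J/k)$ however $w$ is chosen.

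Let $\mathcal V_s$ be the set of diagonal $V$ with at most $s$ nonzero entries. Our object of study is

$$
R_q(s)=\sup\ \mathbb E\inf_{V\in\mathcal V_s}\mathrm{MSE}(V).
$$

The supremum is over all $Z_0$, $w^*$ and noise distributions that satisfy Assumptions 1 and 2 for the given $k,J,\sigma$. The infimum is inside the expectation, so $V$ may depend on $w^*$ and $u$.

If all $v_i>0$, the fitted vector $Z_0w$ is unique. For any $V$, limit points of solutions for $V+\epsilon I$ as $\epsilon\downarrow0$ belong to $\psi(V)$. Hence $R_q(k)$ is unchanged if we restrict $V$ to positive diagonals, for which no tie has to be broken. Lower bounds on $R_q(k)$ therefore cover every estimator that reports a uniquely determined fit or a limit of fits with positive weights. They do not cover rules that set weights to zero and then use outcomes to choose freely among the tied solutions, as in Malo et al. (2023).

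## 3 Theoretical Results

The upper bounds start from a deterministic observation. The predictor weights can be chosen so that, up to an arbitrarily small error, no predictor is matched worse than it is by $w^*$. For $S\subseteq\{1,\dots,k\}$ let

$$
D_S=\{x=Z_0(w-w^*):\ w\in\Delta,\ \ |u_i-x_i|\le|u_i|\text{ for all }i\in S\}.
$$

**Lemma 1 (Dominating Match).** *For nonempty $S$, the infimum of $\mathrm{MSE}(V)$ over diagonal $V$ with support $S$ is at most $\max_{x\in D_S}\|x\|^2/k$.*

For $x\in D_S$ and $i\in S$, a nonzero $x_i$ must have the sign of $u_i$. These signs are independent coin flips, and a polytope with few vertices cannot agree with many of them on large coordinates. The main result quantifies this and shows that, in the worst case, no other choice of $V$ does better.

**Theorem 1 (Sharp MSE Rate).** *Let $2\le q<\infty$, $k\ge1$, $J\ge2$ and $0<\sigma\le1$. Let $n$ be the largest integer in $[1,\min(k,J)]$ such that*

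$$
\sigma^2n\le(k/n)^{2/q}\log(eJ/n). \tag{2}
$$

*There are positive constants depending only on $q$ such that*

$$
c_q\,\frac{\sigma^2n}{k}\ \le\ R_q(k)\ \le\ C_q\,\frac{\sigma^2n}{k}.
$$

*The lower bound holds with i.i.d. Gaussian noise of variance $\sigma^2/(400q)$.*

The integer $n$ counts the noise coordinates that a donor pool can force every synthetic control to reproduce. When $n<\min(k,J)$, solving (2) gives

$$
R_q(k)\asymp\sigma^{4/(q+2)}\left(\frac{\log(eJ/n)}{k}\right)^{q/(q+2)}.
$$

For $q=2$ this is the usual rate of convex aggregation. Knowing $w^*$ is then of no help in the worst case if the knowledge can enter only through $V$. For $q=4$ the exponent is $2/3$, and it tends to one as $q$ grows.

Letting $q\to\infty$ suggests the rate $\log J/k$ for bounded predictors. The true rate has a second logarithm.

**Theorem 2 (Bounded Predictors).** *There is an absolute constant $C$ such that, for all $k\ge1$, $J\ge2$ and $0<\sigma\le1$,*

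$$
R_\infty(k)\le C\,\frac{\log J\,\log(ek)}{k}.
$$

*Conversely, fix $\eta\in(0,1)$ and $\sigma\in(0,1]$. For all sufficiently large $k$ and all $J$ with $k^\eta\le J\le\exp(k^{1-\eta})$,*

$$
R_\infty(k)\ge c_\eta\,\frac{\log J\,\log k}{k}.
$$

The extra logarithm comes from repeated predictors. Suppose each characteristic is measured a small multiple of $\log k$ times. For some characteristics all the measurement errors are positive, and no reweighting of those measurements can cancel them.

We turn next to sparse weights. Define

$$
\phi_q(s)=\min\left\{1,\left(\frac{k^{1/q}}{s}\right)^{(q-2)/(q-1)}\right\},\qquad \phi_\infty(s)=\frac1s .
$$

**Theorem 3 (Sparse Predictor Weights).** *Let $q\in[2,\infty]$ and $1\le s\le k$.*

1. *$R_q(s)\le C_q\,\phi_q(s)\log J\,\log(es)$.*
2. *If $s<k$ and $J\ge3k$, then $R_q(s)\ge\phi_q(s)/128$.*
3. *If $4(s+1)\le\min(k,J)$, there are $Z_0$ with entries in $[-1,1]$ and $w^*$ such that $\mathrm{MSE}(V)\ge1/(4(s+1))$ for every $u$ and every $V\in\mathcal V_s$.*

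Part 2 uses very small noise. In its example, any $s$ predictors can be matched exactly by a synthetic control that is far from the truth on the others. Part 3 is the familiar cost of using few donors. It is weaker for finite $q$, but holds for every realization of the noise.

The example behind Theorem 1 has predictors that are constant across donors. Since this literature often assumes data in general position, we check that the assumption does not remove the lower bound for $q=2$.

**Proposition 1 (General Position).** *Let $q=2$, $k\ge2$, $J\ge2k$ and $u\sim N(0,\sigma^2I)$ with $0<\sigma\le1$. Let $n$ be as in Theorem 1. There are $w^*$ and a nonempty open set of matrices $Z_0$ satisfying Assumption 2 on which $\mathbb E\inf_{V\in\mathcal V_k}\mathrm{MSE}(V)\ge c\sigma^2n/k$, with $c>0$ absolute.*

Some relation between $J$ and $k$ is needed here. When $k$ is much larger than $2J$, a generic subspace of dimension below $J$ meets a random orthant only at zero with high probability (Cover (1965)). Lemma 1 then gives zero error.

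Finally, a rate of order $\log J/k$ is available for $q=2$ if $V$ may have off-diagonal entries.

**Proposition 2 (Non-Diagonal Weights).** *If Assumption 2 holds with $q=2$ and $u\sim N(0,\sigma^2I)$, then $\mathbb E\inf_{V\succ0}\mathrm{MSE}(V)\le C\log J/k$, with $C$ absolute.*

## 4 Implications for a Linear Factor Model

Vives-i-Bastida (2022) takes untreated outcomes to be

$$
Y_{jt}=\delta_t+\theta_t'Z_j+\lambda_t'\mu_j+\epsilon_{jt}.
$$

Each of our examples can be placed in this model, with any number $k_1$ of useful predictors. Let $\theta_t=\theta$ have $k_1$ nonzero entries, and include a constant factor with loading $-\theta'Z_j$. Add $k$ factors drawn independently over time from $N(0,I/k)$, with loadings $Z_j$ for donors and $Z_0w^*$ for the treated unit. Give only the treated unit a transitory shock, independent of everything else. Conditional on the predictors,

$$
\mathbb E\Big(Y_{1t}-\sum_{j\ge2}w_jY_{jt}\Big)^2=\mathrm{Var}(\epsilon_{1t})+\ell(w).
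$$

Thus $w^*$ minimizes the outcome risk, and it leaves each nuisance predictor unmatched because $u_i\neq0$. This is the oracle condition (Assumption 3.1) under which (1) is stated. Moreover, $\ell(w)$ is exactly the excess mean squared error of the treatment effect estimate.

Now fix $\sigma$, take $J=3k$ and let $k_1=o(k)$. The bound (1) is of smaller order than the lower bounds in Theorem 1 with $q=2$ and in Proposition 1. So (1) cannot hold in general for any estimator covered by Section 2, whatever the penalty and the number of pre-treatment periods.

Bounded predictors do not rescue (1) when $k_1$ is small. By Theorem 3(3), it can bound $\mathrm{MSE}(V)$ for weights on $k_1$ predictors only if $k_1\gtrsim(k/\sigma)^{2/3}(\log J)^{-1/3}$.

The upper bounds in Theorems 1 and 2 can be attained without a penalty. Suppose that, as the number of validation periods grows, the validation loss converges almost surely and uniformly on $\Delta$ to a function $Q$. Suppose also that, for constants $0<a\le b$,

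$$
a\,\ell(w)\le Q(w)-Q(w^*)\le b\,\ell(w).
$$

In the model above $a=b=1$. Let $\hat w$ minimize the validation loss over the closure of the set attainable with positive diagonal $V$, as in Abadie and Shang (2026). Uniform convergence gives $\limsup\ell(\hat w)\le(b/a)\inf_{V\in\mathcal V_k}\mathrm{MSE}(V)$ almost surely.

## 5 Conclusion

Tuning diagonal predictor weights can improve the worst-case rate of a synthetic control when the donors' predictors have more than two bounded moments. With only two, the rate of equal weights is the best possible in the regime of Table 1. In that regime, weights on $s<k$ predictors cannot guarantee an error of smaller order than $1/s$.

Three questions remain open. Theorem 3 leaves a logarithmic gap. For finite $q$, we do not know the sparse rate when the noise variance is also bounded below. We have also proved a general position version of Theorem 1 only for $q=2$.

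## Appendix

### A.1 Notation

Let $a_j=Z_j-Z_0w^*$ and $P=\mathrm{conv}\{a_2,\dots,a_{J+1}\}$. Then $0\in P$ and $\|a_j\|_q\le2k^{1/q}$. Call $x$ a *fit* for $V$ if it minimizes $(u-x)'V(u-x)$ over $P$. Thus $\mathrm{MSE}(V)$ is the largest value of $\|x\|^2/k$ over fits, and it is at most 4.

The constraint defining $D_S$ can be written $x_i^2\le2u_ix_i$. It implies $u_ix_i\ge0$ and $|x_i|\le2|u_i|$. We write $z_-=\max(-z,0)$, and $x_S$ for $x$ with its coordinates outside $S$ set to zero.

In the examples, unspecified entries of $Z_0$ are zero, and donors are repeated if necessary to reach $J$. Unless stated otherwise, we choose $w^*$ with $Z_0w^*=0$.

We use the following consequence of Jensen's inequality for a finite set $\mathcal N$:

$$
\mathbb Ee^{\xi_y}\le1\text{ for all }y\in\mathcal N\quad\Longrightarrow\quad\mathbb E\max_{y\in\mathcal N}\xi_y\le\log|\mathcal N|. \tag{3}
$$

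### A.2 Proof of Lemma 1

For $\beta>0$, let $x^\beta$ minimize $\Phi(x)=\sum_{i\in S}\exp\{\beta(x_i^2-2u_ix_i)\}$ over $P$. For $i\in S$ let $v_i>0$ be the $i$th summand at $x^\beta$, and let $v_i=0$ otherwise.

At $x^\beta$, the gradient of $\Phi$ is $\beta$ times that of the convex function $\sum_iv_i(u_i-x_i)^2$. The first order condition therefore shows that $x^\beta$ is a fit. By strict convexity, all fits agree with it on $S$.

Since $\Phi(x^\beta)\le\Phi(0)\le k$, every fit lies in

$$
\{x\in P:\ x_i^2-2u_ix_i\le\beta^{-1}\log k\text{ for all }i\in S\}.
$$

These compact sets decrease to $D_S$ as $\beta\to\infty$, which proves the claim. ∎

### A.3 Proof of Theorem 1

Note that $n=1$ satisfies (2), so $n$ is well defined. Constants $C$ in this proof depend only on $q$.

**Upper bound.** Let $D=D_{\{1,\dots,k\}}$. By Lemma 1 it suffices to show that $\mathbb E\max_D\|x\|^2\le C\sigma^2n$.

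Let $\Pi$ be the orthogonal projection on the span of $P$. For $x\in D$ we have $\|x\|^2\le2u'x$, so $\|x\|\le2\|\Pi u\|$. Hence $\mathbb E\max_D\|x\|^2\le4\sigma^2\min(k,J)$. This settles the case $n=\min(k,J)$.

Otherwise put $N=n+1$ and $L=\log(eJ/N)\ge1$. Since $N$ violates (2),

$$
N>L,\qquad k^{1/q}\le\sigma N^{1/q}\sqrt{N/L}. \tag{4}
$$

*Step 1: approximation.* Given $x\in P$, draw $b_1,\dots,b_m$ independently from a distribution on the $a_j$ with mean $x$. Let $y$ be their average. Symmetrization, Khintchine's inequality and convexity give

$$
\mathbb E\|x-y\|_q^q\le\Big(\frac{2\sqrt q}{m}\Big)^q\,\mathbb E\sum_i\Big(\sum_{r\le m}b_{ri}^2\Big)^{q/2}\le\big(4\sqrt{q/m}\big)^qk .
$$

So some average of $m$ of the $a_j$ is within $\ell_q$ distance $4\sqrt{q/m}\,k^{1/q}$ of $x$. There are at most $\binom{J+m-1}{m}\le(e(1+J/m))^m$ such averages.

For $l\ge0$ put

$$
t_l=\sigma2^{-l},\qquad\rho_l=\lceil4^{lq/(q+2)}\rceil,\qquad m_l=\rho_l\lceil N/L\rceil,\qquad\delta_l=4\sqrt{q/m_l}\,k^{1/q}.
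$$

Let $\mathcal N_l$ be the set of averages of $m_l$ of the $a_j$. Since $1+J/m_l\le2JL/N$,

$$
\log|\mathcal N_l|\le m_l(L+\log2L)\le2m_lL\le4\rho_lN.
$$

By (4),

$$
B_l:=(2\delta_l/t_l)^q\le CN2^{lq}\rho_l^{-q/2}\le C\rho_lN.
$$

*Step 2: counting signs.* For $y\in\mathcal N_l$ let $I_l(y)=\{i:|y_i|>t_l/2\}$. Let $X_l(y)$ count the $i\in I_l(y)$ with $u_iy_i<0$. This count is binomial with success probability $1/2$, so $\mathbb Ee^{-X_l(y)}\le e^{-|I_l(y)|/4}$. By (3), the variable

$$
W_l=\max_{y\in\mathcal N_l}\big(|I_l(y)|/4-X_l(y)\big)
$$

has mean at most $4\rho_lN$.

Take $x\in D$ and $y\in\mathcal N_l$ with $\|x-y\|_q\le\delta_l$. At most $B_l$ coordinates satisfy $|x_i-y_i|>t_l/2$. They include all those counted by $X_l(y)$, because $u_ix_i\ge0$. They also include every $i\notin I_l(y)$ with $|x_i|>t_l$. Therefore

$$
|I_l(y)|\le4(W_l+B_l),\qquad\#\{i:|x_i|>t_l\}\le4W_l+5B_l. \tag{5}
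$$

*Step 3: small coordinates.* Summing (5) over scales gives

$$
\mathbb E\max_{x\in D}\sum_{|x_i|\le\sigma}x_i^2\le\sum_{l\ge1}4t_l^2\,\mathbb E(4W_l+5B_l)\le C\sigma^2N\sum_{l\ge1}4^{-2l/(q+2)}\le C\sigma^2N.
$$

*Step 4: large coordinates.* Take the approximation $y$ at level $l=0$. If $|x_i|>\sigma$ and $i\notin I_0(y)$, then $|x_i|\le2|x_i-y_i|$. Using $x_i^2\le\sigma^{2-q}|x_i|^q$, these coordinates contribute at most $\sigma^{2-q}(2\delta_0)^q=\sigma^2B_0$.

On $I_0(y)$ we use $x_i^2\le4u_i^2$. Sub-Gaussianity gives $\mathbb Ee^{u_i^2/(4\sigma^2)}\le\sqrt2<e$. By (3), the variable

$$
U=\max_{y\in\mathcal N_0}\sum_{i\in I_0(y)}\Big(\frac{u_i^2}{4\sigma^2}-1\Big)
$$

has mean at most $4N$. By (5), the coordinates in $I_0(y)$ contribute at most $16\sigma^2(U+4W_0+4B_0)$. This has mean at most $C\sigma^2N$. Since $N\le2n$, the upper bound follows.

**Lower bound.** Now put $L=\log(eJ/n)$ and $A=(k/n)^{1/q}\ge1$.

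*Step 1: the donors.* Suppose first that $n\ge10$. Let

$$
r=\min\{\lfloor(L+1)/2\rfloor,\lfloor n/10\rfloor\},
$$

and let $h$ be the largest power of two not exceeding $n/(10r)$. Let $\mathcal B=\{\xi\in\mathbb R^r:\|\xi\|_q\le r^{1/q}\}$. The standard volume bound gives $\Xi\subset\mathcal B$ with $|\Xi|\le5^r$ and $\mathcal B\subseteq\Xi+\mathcal B/2$. Comparing support functions shows that $\mathrm{conv}\,\Xi\supseteq\mathcal B/2$. Since $5^r\le5e^{L-1}=5J/n$, we have $h|\Xi|\le J/2$.

If $n<10$, take $r=h=1$ and $\Xi=\{-1,1\}$.

In both cases $d=rh$ lies in $[n/20,n]$. Either $h=1$, or $r\ge L/3$ and hence $h\le n/L$. Using (2) in the second case, we get

$$
\sigma\sqrt h\le A. \tag{6}
$$

Let $H_1,\dots,H_h$ be the columns of a Hadamard matrix of order $h$. The donors are the vectors $A\,H_l\otimes\xi$, for $l\le h$ and $\xi\in\Xi$, placed in the first $d$ coordinates. Their $\ell_q$ norms are at most $Ad^{1/q}\le k^{1/q}$.

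Let $P_0\subset\mathbb R^d$ be their convex hull. It contains each set $A\,H_l\otimes\mathcal B/2$. Every $z\in\mathbb R^d$ can be written uniquely as $\sum_lH_l\otimes g_l$, and so

$$
\sum_l\|g_l\|_q\le Ar^{1/q}/2\quad\Longrightarrow\quad z\in P_0. \tag{7}
$$

*Step 2: the noise.* Let $u\sim N(0,\tau^2I)$ with $\tau=\sigma/(20\sqrt q)$, and let $z=(u_1,\dots,u_d)$. Then $g_l\sim N(0,\tau^2h^{-1}I_r)$. By (6),

$$
\mathbb E\sum_l\|g_l\|_q\le\sqrt{qh}\,\tau r^{1/q}\le Ar^{1/q}/20.
$$

By Markov's inequality and (7), $z\in P_0$ with probability at least $0.9$. Chernoff's bound gives $\mathbb P(\|z\|^2\le d\tau^2/20)\le(e^{0.95}/20)^{d/2}<0.4$.

When $z\in P_0$, the point $(z,0)$ minimizes every term $(u_i-x_i)^2$ over $P$. It is then a fit for every diagonal $V$. So, with probability at least $1/2$, every $V$ has $\mathrm{MSE}(V)\ge d\tau^2/(20k)$. ∎

### A.4 A one-sided sampling bound

**Lemma 2.** *Let $K$ be the convex hull of $J\ge2$ vectors in $[-M,M]^k$. Let $S$ contain each coordinate independently with probability $p\in(0,1/2]$. Let the $\varepsilon_i$ be independent uniform signs, independent of $S$. Then, for an absolute constant $C$,*

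$$
\mathbb E\max_{x\in K}\Big[p\|x\|^2-384\sum_{i\in S}(\varepsilon_ix_i)_-^2\Big]\le CM^2\log J\,\log(e+pk).
$$

*Proof.* Rescale so that $M=1$. Let $G$ be the matrix with the $J$ vectors as columns. Suppose first that $p=1/2$.

*Step 1: encoding a point.* Fix $x=Gw$ with $w\in\Delta$. Start from the uniform $\pi\in\Delta$ and run phases $l=1,2,\dots$, with $t_l=2^{-l}$. In phase $l$, while some $i$ has $|x_i-(G\pi)_i|>t_l$, let $\kappa$ be the sign of $x_i-(G\pi)_i$ and update

$$
\pi_j\ \leftarrow\ \frac{\pi_je^{\kappa t_lG_{ij}}}{\sum_{j'}\pi_{j'}e^{\kappa t_lG_{ij'}}}.
$$

By Hoeffding's lemma, the relative entropy $\sum_jw_j\log(w_j/\pi_j)$ changes by at most

$$
-t_l|x_i-(G\pi)_i|+t_l^2/2\le-t_l^2/2 .
$$

The relative entropy starts at no more than $\log J$ and stays nonnegative. If phase $l$ has $n_l$ updates, it follows that

$$
\sum_ln_lt_l^2\le2\log J. \tag{8}
$$

Record each update as a letter $(i,\kappa)$, and mark the end of each phase with one further letter. The alphabet has $2k+1$ letters. Any word $\omega$ that ends a phase determines a scale $t(\omega)$ and a vector $y(\omega)=G\pi$, without reference to $x$. The word $\omega_l$ produced by $x$ through phase $l$ has length $\sum_{l'\le l}(n_{l'}+1)$ and satisfies $\|x-y(\omega_l)\|_\infty\le t_l$.

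*Step 2: a union bound over words.* Let $I(\omega)=\{i:|y_i(\omega)|>2t(\omega)\}$. Let $X(\omega)$ count the $i\in I(\omega)\cap S$ with $\varepsilon_iy_i(\omega)<0$. This count is binomial with success probability $1/4$, so $\mathbb Ee^{-X(\omega)}\le e^{-|I(\omega)|/8}$. Put

$$
W=\max\Big\{0,\ \sup_\omega\big(|I(\omega)|/8-X(\omega)-|\omega|\log(4k+2)\big)\Big\}.
$$

Since $\max(0,z)\le e^z$, we have $\mathbb EW\le\sum_\omega(4k+2)^{-|\omega|}\le1$.

*Step 3: summing over scales.* If $|x_i|>3t_l$, then $i\in I(\omega_l)$. If $i$ is counted by $X(\omega_l)$, then $i\in S$ and $\varepsilon_ix_i<-t_l$. Hence

$$
\|x\|^2\le36\sum_lt_l^2\,\#\{i:|x_i|>3t_l\}\le288\sum_lt_l^2\big(X(\omega_l)+|\omega_l|\log(4k+2)+W\big),
$$

and $\sum_lt_l^2X(\omega_l)\le\frac43\sum_{i\in S}(\varepsilon_ix_i)_-^2$. By (8),

$$
\sum_lt_l^2|\omega_l|=\frac43\sum_l(n_l+1)t_l^2\le C\log J.
$$

For $p=1/2$ we conclude that

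$$
\mathbb E\max_{x\in K}\Big[\|x\|^2-384\sum_{i\in S}(\varepsilon_ix_i)_-^2\Big]\le C\log J\,\log(4k+2). \tag{9}
$$

*Step 4: general $p$.* Let $\Omega$ contain each coordinate independently with probability $2p$. Form $S$ by keeping each element of $\Omega$ with probability $1/2$. Given $(S,\varepsilon)$, each coordinate belongs to $\Omega$ with probability at least $p$. Thus $p\|x\|^2\le\mathbb E[\|x_\Omega\|^2\mid S,\varepsilon]$ for every $x$.

Move the maximum inside this conditional expectation, and apply (9) conditionally on $\Omega$. The resulting bound is $C\log J\;\mathbb E\log(4|\Omega|+2)\le C\log J\,\log(8pk+2)$. ∎

### A.5 Proof of Theorem 2

**Upper bound.** Apply Lemma 2 to $K=P$, with $M=2$, $p=1/2$ and $\varepsilon_i=\mathrm{sign}(u_i)$. The subtracted sum vanishes on $D_{\{1,\dots,k\}}$, so Lemma 1 gives the bound.

**Lower bound.** We first build a polytope, using four-wise independent signs as in Alon, Matias and Szegedy (1999).

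**Lemma 3.** *Let $r\le M$ be powers of two, with $M\ge2$. There is a set of at most $M^52^r$ vectors in $\{-1,1\}^M$ whose convex hull contains $\{z:\|z\|_\infty\le1/3,\ \|z\|^2\le r/9\}$.*

*Proof.* Index the coordinates by the field $\mathbb F$ with $M$ elements. Fix a surjective additive map $\pi$ from $\mathbb F$ to a group with $r$ elements, and a nontrivial additive character $\chi:\mathbb F\to\{-1,1\}$. Take all vectors

$$
\big(\zeta_{\pi(\alpha a)}\,\chi(f(a))\big)_{a\in\mathbb F},
$$

where $\alpha\in\mathbb F$, $f$ is a polynomial of degree at most three, and $\zeta\in\{-1,1\}^r$.

Choose $\alpha$ and $f$ independently and uniformly. The map $a\mapsto\pi(\alpha a)$ splits the coordinates into cells $E$. Two distinct coordinates share a cell with probability $1/r$. The signs $\chi(f(a))$ are four-wise independent, so any linear combination $X$ of them has $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality then gives $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$.

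Maximizing over $\zeta$ and averaging over $\alpha$ and $f$, the support function of the hull at $g$ is at least $3^{-1/2}\,\mathbb E\sum_E\|g_E\|$.

Let $\|z\|_\infty\le1$ and $\|z\|^2\le r$, and write $E(a)$ for the cell of $a$. Then $\mathbb E\|z_{E(a)}\|^2\le2$. By the Cauchy–Schwarz and Jensen inequalities,

$$
\mathbb E\sum_E\|g_E\|\ge\sum_{a:z_a\ne0}|g_az_a|\;\mathbb E\|z_{E(a)}\|^{-1}\ge\frac1{\sqrt2}\sum_a|g_az_a|.
$$

The support function is therefore at least $g'z/3$ for every $g$. So $z/3$ belongs to the hull. ∎

Put $b=\lfloor(\eta/40)\log k\rfloor$. Let $M$ be the largest power of two not exceeding $\min(k/b,J^{1/10})$. Let $r$ be the largest power of two not exceeding $\frac12\log_2J$. Then $M^52^r\le J$. For large $k$, the assumed range of $J$ gives $M/r\ge k^{\eta/12}$.

The donors are the vectors of Lemma 3, with each coordinate repeated $b$ times. This gives $M$ groups of $b$ predictors. We describe a point of $P$ by its vector of group values in $\mathbb R^M$.

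Let $u\sim N(0,\tau^2I)$ with $\tau=1/(6\sqrt{\log k})$, which is at most $\sigma$ for large $k$. With probability at least $1-2/k$, all $|u_i|\le1/3$.

Call a group *high* if all its noise terms are at least $\tau$. Groups are high independently, each with probability at least $e^{-2b}\ge k^{-\eta/20}$. The expected number of high groups is therefore at least $rk^{\eta/30}$. By Chebyshev's inequality, with probability tending to one there are at least

$$
\nu=\lfloor r/(18\tau^2)\rfloor=\lfloor2r\log k\rfloor
$$

of them. Work on these two events, and select $\nu$ high groups.

Fix any diagonal $V$, and let $z$ be the group values of a fit. Suppose that $\|z\|^2<r/18$. Define $\tilde z$ by projecting each $z_a$ onto $[\tau,1/3]$ for the selected groups, and onto $[-1/3,1/3]$ for the others. Then

$$
r/36\le\nu\tau^2\le\|\tilde z\|^2\le\|z\|^2+\nu\tau^2\le r/9.
$$

By Lemma 3, $\tilde z$ is feasible. Each interval contains all the noise terms of its group, so passing from $z$ to $\tilde z$ worsens the match on no predictor. Hence $\tilde z$ is also a fit.

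In every case, some fit has group values of squared norm at least $r/36$. Thus every $V$ has $\mathrm{MSE}(V)\ge br/(36k)\ge c_\eta\log J\log k/k$. ∎

### A.6 Proof of Theorem 3

**Part 1.** Draw $S$ as in Lemma 2 with $p=s/(2k)$, independently of $u$, and put $\varepsilon_i=\mathrm{sign}(u_i)$. It suffices to prove the stated bound for $k^{-1}\mathbb E\max_{D_S}\|x\|^2$. Indeed, $\mathbb P(|S|\le s)\ge1/2$, so some fixed $S$ of size at most $s$ satisfies twice that bound. We can take it nonempty, since enlarging $S$ shrinks $D_S$, and then apply Lemma 1.

For $q=\infty$, the bound is Lemma 2 with $M=2$.

For $q<\infty$, put $M=(s/k^{1/q})^{1/(q-1)}$, so that $M\le k^{1/q}$. Write $a_j=b_j+c_j$, where $b_j$ keeps the entries of absolute value at most $M$. Then

$$
\|c_j\|_1\le2^qkM^{1-q},\qquad\|c_j\|^2\le2^qkM^{2-q},\qquad\|c_j\|_\infty\le2k^{1/q}.
$$

Write $x=\sum_jw_ja_j\in D_S$ as $y+z$, with $y=\sum_jw_jb_j$ and $z=\sum_jw_jc_j$. For $i\in S$ we have $\varepsilon_iy_i\ge-|z_i|$ and $|y_i|\le M$. Therefore

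$$
\sum_{i\in S}(\varepsilon_iy_i)_-^2\le M\max_j\sum_{i\in S}|c_{ji}|.
$$

Applying (3), with $e^t-1\le2t$ on $[0,1]$, gives

$$
\mathbb E\max_j\sum_{i\in S}|c_{ji}|\le2p\max_j\|c_j\|_1+2k^{1/q}\log J.
$$

Apply Lemma 2 to the hull of the $b_j$, and use $\|x\|^2\le2\|y\|^2+2\|z\|^2$. We obtain

$$
\frac1k\,\mathbb E\max_{D_S}\|x\|^2\le C_q\left[\frac{M^2\log J\log(es)}{s}+M^{2-q}+\frac{Mk^{1/q}\log J}{s}\right].
$$

Our choice of $M$ gives $M^2/s\le Mk^{1/q}/s=M^{2-q}=(k^{1/q}/s)^{(q-2)/(q-1)}$. Together with the trivial bound 4, this proves part 1.

**Part 2.** For $q=\infty$, read exponents as their limits. Put

$$
\delta=\min\{1,(k^{1/q}/s)^{q/(q-1)}\},\qquad b=\lfloor\delta k\rfloor,\qquad A=(k/b)^{1/q}.
$$

Since $s\le k$, we have $\delta k\ge1$. Also $\delta^{1-2/q}=\phi_q(s)$.

Choose $\lfloor k/b\rfloor$ disjoint blocks $B$ of $b$ predictors. The donors are the vectors $A\mathbf 1_B$ and the $2k$ vectors $\pm k^{1/q}e_i$. Let $u\sim N(0,\tau^2I)$ with $\tau=\sigma/(8k)$. With probability at least $1/2$, $\|u\|_1\le1/4$. Work on this event, and let $V\in\mathcal V_s$ have support $S$.

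If $s>k/4$, choose $i\notin S$ and put $x=u_S+\frac12k^{1/q}e_i$. This point lies in $P$ and agrees with $u$ on $S$, so it is a fit. It has $\|x\|^2/k\ge k^{2/q-1}/4\ge\phi_q(s)/16$.

If $s\le k/4$, some block has $|B\cap S|\le2sb/k\le b/2$. Put

$$
x=u_S+\frac A4\mathbf 1_B-\frac A4\mathbf 1_{B\cap S}.
$$

Representing the first two terms takes donor weight at most $1/4$ each. The third takes weight

$$
\frac{A|B\cap S|}{4k^{1/q}}\le\frac{s\,(b/k)^{1-1/q}}{2k^{1/q}}\le\frac12 .
$$

Since $0\in P$, it follows that $x\in P$. Again $x$ agrees with $u$ on $S$, so it is a fit. Finally,

$$
\frac{\|x\|^2}{k}\ge\frac{A^2|B\setminus S|}{16k}\ge\frac{(b/k)^{1-2/q}}{32}\ge\frac{\phi_q(s)}{64}.
$$

Taking expectations proves part 2.

**Part 3.** Choose a power of two $h\in[2(s+1),4(s+1))$. The donors are the columns of a Hadamard matrix of order $h$, with each row repeated $\lfloor k/h\rfloor$ times. Let $w^*$ be uniform on these $h$ donors.

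Fix $V\in\mathcal V_s$ and any fit. By Carathéodory's theorem, its values on the support of $V$ are reproduced by some $w$ that uses at most $s+1$ of the $h$ donors. Then $w\in\psi(V)$, and

$$
\ell(w)=\frac{h\lfloor k/h\rfloor}{k}\Big(\|w\|^2-\frac1h\Big)\ge\frac12\Big(\frac1{s+1}-\frac1h\Big)\ge\frac1{4(s+1)}.\qquad∎
$$

### A.7 Proof of Proposition 1

Take $P_0\subset\mathbb R^d$ from A.3 with $q=2$. It has at most $J/2$ vertices. In (7) we have $\sum_l\|g_l\|\le\|z\|$. By (6), $P_0$ therefore contains the Euclidean ball of radius $\sigma\sqrt d/2$.

Let $m=k-d$, so that $m\ge d$. The vectors $c_i=(\mathbf 1+e_i)/2$, for $i\le m$, form a basis of $\mathbb R^m$. For a small $\gamma>0$, take as donors the points $(z,\gamma(\mathbf 1'z)\mathbf 1)$, with $z$ a vertex of $P_0/2$, and the points $(0,c_i)$. There are at most $J$ of them, and their norms are strictly below $\sqrt k$.

Define linear functions $\alpha_i(z,y)$ by $y=\gamma(\mathbf 1'z)\mathbf 1+\sum_i\alpha_ic_i$. If $\mu$ is the gauge of $P_0/2$, then

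$$
P=\Big\{(z,y):\ \alpha_i\ge0\text{ for all }i,\quad\mu(z)+\sum_i\alpha_i\le1\Big\}.
$$

Put $\rho=\sigma\sqrt d/16$. On the ball of radius $\rho$ we have $\mu(z)\le1/4$ and, for small $\gamma$,

$$
\sum_i\alpha_i\le2\rho/\sqrt m+2\gamma\sqrt d\,\rho\le1/4.
$$

Only the constraints $\alpha_i\ge0$ can be active in this ball. The first $d$ coordinates of each $-\nabla\alpha_i$ equal $2\gamma/(m+1)>0$. So $P$ has the following property:

(∗) At every $x\in P$ with $\|x\|\le\rho$, every unit outward normal has its first $d$ coordinates positive.

Keep $w^*$ fixed. Property (∗) persists for all $Z_0$ in a neighborhood of this design. Otherwise, a sequence of violating points and unit normals would have a limit point that violates (∗) for the original design.

Under (∗), let $x$ be the fit for a positive diagonal $V$. The vector $V(u-x)$ is zero or an outward normal at $x$. If $\|x\|\le\rho$, it follows that $x_i\le u_i$ for all $i\le d$. In every case,

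$$
\|x\|^2\ge\min\Big\{\rho^2,\sum_{i\le d}(u_i)_-^2\Big\}\ge\sum_{i\le d}\min\{\sigma^2/256,(u_i)_-^2\}.
$$

The right side does not depend on $V$, and its mean is at least $c\sigma^2d\ge c\sigma^2n/20$. As noted in Section 2, allowing zero weights does not change the infimum. ∎

### A.8 Proof of Proposition 2

Let $t$ be the largest number in $[0,1]$ with $tu\in P$. If $t=1$, then $tu$ is the fit for $V=I$.

If $t<1$, the point $tu$ is visible from $u$ in the sense of Abadie and Shang (2026). We verify directly that it is attainable. Some linear inequality defining $P$ is active at $tu$ and violated at $u$. Its outward normal $g$ satisfies $g'z>0$, where $z=u-tu$. The matrix

$$
V=\frac{gg'}{g'z}+I-\frac{zz'}{\|z\|^2}
$$

is positive definite and satisfies $Vz=g$. Hence $tu$ is its fit.

Let $\omega=u/\|u\|$. Since $tu\in P$, we have $\|tu\|=\omega'(tu)\le\max_j\omega'a_j$. The direction $\omega$ is independent of $\|u\|$, and $\|a_j\|^2\le4k$. The Gaussian maximal inequality gives

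$$
\mathbb E\|tu\|^2\le\frac{\mathbb E\max_j(u'a_j)^2}{k\sigma^2}\le C\log J.\qquad∎
$$
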